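\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Optimal Rate of Learning Nash Equilibria\\ on Reflexive Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

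\begin{document}
\maketitle

\begin{abstract}
We determine how fast two uncoupled players can learn a Nash equilibrium of a zero-sum game on a separable reflexive Banach space $X$. The players privately hold convex subsets of the unit balls of $X$ and $X^*$, and the payoff is the duality pairing. Adversarial regret in this setting is governed by uniform convexity. We show that regret in self-play is governed by a different property, the unconditionality of martingale differences (UMD). We introduce a form of Dual Averaging in which the players share one regularizer on $X\times X^*$ and observe only each other's play. On every UMD space it keeps the sum of their regrets bounded, even when their private costs change arbitrarily over time. The best constant that any algorithm can achieve in this bound is exactly the UMD constant of $X$. We then fix the game and allow arbitrary protocols with $T$ rounds of finite messages. For every $X$, we determine the number of rounds needed for a given accuracy up to an additive constant. On a Bochner space $L^p(V)$, the optimal duality gap multiplied by $T$ converges to the UMD constant of $V$. In particular, the optimal gap on $L^p$ is $(\max\{p,\frac{p}{p-1}\}-1+o(1))/T$, and on Hilbert space it is exactly $1/(T+1)$. Finally, reflexivity is necessary and sufficient for every game to be solvable to any accuracy in finitely many rounds.
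\end{abstract}

\section{Introduction}

No-regret learning is the standard route to equilibrium in two-player zero-sum games. After $T$ rounds, the duality gap of the average strategies is at most the sum of the two regrets divided by $T$. \citet{BKTB} took this route for infinite action sets. They analyzed Dual Averaging \citep{Nes09} on reflexive Banach spaces, lifted continuous games to $L^p$ spaces, and proved that empirical play converges to equilibrium. Rates obtained in this way are those of adversarial online learning, which are governed by uniform convexity or, equivalently, by martingale type \citep{Pis75,ST10,SST11}. For games between subsets of the unit balls of $L^p$ and its dual $L^q$, they give a gap of order $T^{-1/\max\{p,q\}}$.

Two players who both follow a prescribed rule can do better. In Hilbert space, and up to logarithms in finite games, they can reach a gap of order $1/T$ \citep{Nem04,DDK11,RS13}. What is the best rate on a general Banach space, and which property of the space decides it? In this paper we answer both questions for the game in which the players privately hold convex sets $\Xc\subset X$ and $\Yc\subset X^*$ and the payoff is $\ip xy$. Let $\Gap_T(X)$ be the smallest gap that an uncoupled procedure can guarantee after $T$ rounds, over all sets in the unit balls. Our main result is that, for every separable reflexive space $V$ and every $1<p<\infty$,
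\begin{equation}\label{eq:main}
\lim_{T\to\infty}T\cdot\Gap_T\bigl(L^p(V)\bigr)=\beta(V),
\end{equation}
where $\beta(V)\in[1,\infty]$ is the UMD constant of $V$ for the exponent $p$. This is the norm of martingale transforms on $L^p(V)$, a basic quantity in vector-valued harmonic analysis. For $V=\R$ it is the constant $\max\{p,q\}-1$ of \citet{Bur84}. Thus the rate $1/T$ holds on every reflexive $L^p$ space, while it fails on some uniformly convex spaces.

The usual proofs of the rate $1/T$ give each player a bounded, strongly convex regularizer. On the unit balls of both $X$ and $X^*$, such regularizers exist only if $X$ is isomorphic to a Hilbert space \citep{Kwa72}. The closest earlier work is that of \citet{She17}, who passed this barrier for box-simplex games with a single \emph{area-convex} regularizer depending on both players' variables; see also \citet{JT23}. We take the idea of a joint regularizer from there, with a different condition and a different update. The UMD property entered online learning through \citet{FRS17}, who related it to data-dependent regret bounds for one learner. Lower bounds of order $1/T$ are known for first-order methods \citep{OX21} and for structured classes of distributed methods \citep{AS15}. Ours hold in the communication model of uncoupled learning \citep{CS04,HM10}, with no restriction on what the players compute. We emphasize that in our model the pairing is public and the sets are private. The model with public sets and an unknown payoff matrix \citep{KS25} poses a different question.

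The upper bound in \eqref{eq:main} rests on writing the payoff as a difference of two convex functions. \citet{KKV08} proved that this is possible exactly under the UMD property. We show that such a decomposition lets the players split the Dual Averaging potential into two parts, each of which one player can keep nonnegative alone. Nothing is lost in the split, and this is why the constant is exact.

For the lower bound we turn a martingale into a game in which the winner is the player who can follow a hidden path for longer. Learning its equilibrium is then a pointer-chasing problem \citep{PS84,NW93}. The construction works for any weakly convergent tree along which the payoff alternates, and we prove that these trees are the only obstruction on every separable reflexive space. Their maximal depth is a version of the separation rank of \citet{KL90}. The idea that the linear structure of $L^p(V)$ reflects $V$-valued martingales goes back to \citet{Ald79}.

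Section~\ref{sec:regret} presents the algorithm and shows that its regret bound is optimal. Section~\ref{sec:rate} determines the optimal rate for fixed games, and Section~\ref{sec:ex} gives examples. Appendix~\ref{app:back} states the classical results that we use, and Appendix~\ref{app:proofs} contains the proofs.

\section{Total Regret Minimization on Reflexive Banach Spaces}\label{sec:regret}

Unless stated otherwise, $X$ is a nonzero real separable reflexive Banach space. In round $t$, player~1 privately observes a \emph{cost} $f_t:X\to(-\infty,\infty]$ and player~2 privately observes a cost $g_t:X^*\to(-\infty,\infty]$. Costs are proper, convex and lower semicontinuous, and otherwise arbitrary. The players simultaneously choose points $x_t\in X$ and $y_t\in X^*$ of finite cost, and player~2 pays $\ip{x_t}{y_t}-f_t(x_t)+g_t(y_t)$ to player~1. Each then observes its reward vector, which is $y_t$ for player~1 and $-x_t$ for player~2. The \emph{total regret} with respect to $(x,y)$ is the sum of the two players' regrets:
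\begin{equation}\label{eq:regret}
R_T(x,y):=\sum_{t=1}^T\Bigl(\ip{x}{y_t}-\ip{x_t}{y}+f_t(x_t)-f_t(x)+g_t(y_t)-g_t(y)\Bigr).
\end{equation}

\begin{example}[Fixed Games]
A \emph{fixed game} is a pair of nonempty closed convex subsets $\Xc\subset B_X$ and $\Yc\subset B_{X^*}$ of the unit balls. Here $f_t$ and $g_t$ are $0$ on these sets and $+\infty$ elsewhere. The \emph{duality gap} of $(\hat x,\hat y)\in\Xc\times\Yc$ is
\[
\gap(\hat x,\hat y):=\sup_{x\in\Xc}\ip{x}{\hat y}-\inf_{y\in\Yc}\ip{\hat x}{y}.
\]
It vanishes exactly at Nash equilibria. For the average plays $\bar x_T,\bar y_T$ it equals $\frac1T\sup_{\Xc\times\Yc}R_T$.
\end{example}

\begin{example}[Games With Infinite Action Sets]
Let $S_1,S_2$ be arbitrary sets, and let the payoff be $\int\phi(s^1,\omega)\psi(s^2,\omega)\,d\mu(\omega)$, where only player~1 knows $\phi$ and only player~2 knows $\psi$. In a search game, for instance, $\phi$ may describe where a hider can be and $\psi$ where a seeker can look. If the functions $\phi(s^1,\cdot)$ are bounded in $L^p(\mu)$ and the functions $\psi(s^2,\cdot)$ are bounded in $L^q(\mu)$, then their closed convex hulls form a fixed game, after scaling.
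\end{example}

\subsection{Preliminaries}

Fix $p,q\in(1,\infty)$ with $1/p+1/q=1$. Let $Z=X\times X^*$, with norm $\|x\|+\|y\|_*$ and dual $Z^*=X^*\times X$. For $z=(x,y)\in Z$ put
\[
u(z):=\ip xy,\qquad N(z):=\frac{\|x\|^p}{p}+\frac{\|y\|_*^q}{q}.
\]
Young's inequality gives $|u|\le N$ and $\|z\|\le1+N(z)$. All martingales below are defined on finite probability spaces, and their initial values may be random.

\begin{definition}[UMD Constants]
Let $\beta_n(X)$ be the least constant such that
\[
\Bigl\|\sum_{k=1}^n\epsilon_k(\xi_k-\xi_{k-1})\Bigr\|_{L^p}\le\beta_n(X)\,\|\xi_n\|_{L^p}
\]
for all $X$-valued martingales $\xi_0,\dots,\xi_n$ and all signs $\epsilon_k=\pm1$. The \emph{UMD constant} is $\beta(X):=\sup_n\beta_n(X)$, and $X$ is a \emph{UMD space} if it is finite.
\end{definition}

The numbers $\beta_n(X)$ are nondecreasing and lie in $[1,2n]$. They depend on $p$, but the UMD property does not. Reflexive Lebesgue, Sobolev and Schatten spaces are all UMD \citep{HNVW}. \citet{Bur84} proved that $\beta(\R)=\max\{p,q\}-1$, and by Fubini's theorem $\beta_n(L^p(\mu;V))=\beta_n(V)$.

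If $z_k=(\xi_k,\zeta_k)$ is a $Z$-valued martingale, then $\E u(z_k)=\E\ip{\xi_k}{\zeta_n}$ for $k\le n$. Duality therefore gives
\begin{equation}\label{eq:dual}
\beta_n(X)=\sup\Bigl\{\sum_{k=1}^n\epsilon_k\bigl(\E u(z_k)-\E u(z_{k-1})\bigr)\;:\;\|\xi_n\|_{L^p}\le1,\ \|\zeta_n\|_{L^q}\le1\Bigr\},
\end{equation}
where the supremum runs over martingales and signs.

\begin{definition}[Joint Regularizer]
A \emph{joint regularizer} is a continuous, strictly convex, G\^ateaux differentiable function $h:Z\to\R$ such that $h\ge cN$ for some $c>0$ and both
\[
h^+:=\tfrac12(h+u)\qquad\text{and}\qquad h^-:=\tfrac12(h-u)
\]
are convex.
\end{definition}

Thus $h=h^++h^-$ and $u=h^+-h^-$. No modulus of convexity is required. The next result is a smoothed version of the construction of \citet{KKV08}, which follows Burkholder's method. We prove it because we need the exact constant.

\begin{proposition}\label{prop:exist}
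If $X$ is a UMD space and $\eta>0$, there is a joint regularizer with $h\le(\beta(X)+\eta)N+\eta$.
\end{proposition}

\subsection{Dual Averaging With a Joint Regularizer}

Both players maintain the same vector $U_t\in Z^*$, with $U_0=0$. In round $t$ they compute the Dual Averaging point and two Bregman divergences centered at it:
\[
w_t:=\argmax_{z\in Z}\ \ip{z}{U_{t-1}}-h(z),\qquad
\Psi_t^\pm(z):=h^\pm(z)-h^\pm(w_t)-\ip{z-w_t}{Dh^\pm(w_t)}.
\]
These define maps $m_t^1:X\to X^*$ and $m_t^2:X^*\to X$ by
\begin{align*}
m_t^1(x)&:=\tilde y-D_x\Psi_t^+(x,\tilde y),&&\text{where }\tilde y=\argmin_{y\in X^*}\Psi_t^+(x,y),\\
m_t^2(y)&:=-\tilde x-D_y\Psi_t^-(\tilde x,y),&&\text{where }\tilde x=\argmin_{x\in X}\Psi_t^-(x,y).
\end{align*}
The players choose $x_t$ and $y_t$ so that
\begin{equation}\label{eq:play}
m_t^1(x_t)\in\partial f_t(x_t),\qquad m_t^2(y_t)\in\partial g_t(y_t),
\end{equation}
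and after seeing each other's play they set
\begin{equation}\label{eq:update}
U_t:=U_{t-1}+\bigl(y_t-m_t^1(x_t),\;-x_t-m_t^2(y_t)\bigr).
\end{equation}
One can read $m_t^1(x)$ as a forecast of the opponent's play, corrected by a penalty for moving to $x$. Each inclusion in \eqref{eq:play} involves only one player's cost, and \eqref{eq:update} involves only the observed plays. The method is therefore uncoupled. It has no learning rate.

\begin{theorem}[Total Regret of Joint Dual Averaging]\label{thm:DA}
Let $h$ be a joint regularizer. For any sequence of costs, the inclusions \eqref{eq:play} have solutions, and
\[
R_T(z)\le h(z)\qquad\text{for all }T\ge1\text{ and }z\in Z.
\]
\end{theorem}

Since $N\le1$ on the product of the unit balls, Proposition~\ref{prop:exist} gives the following.

\begin{corollary}\label{cor:fixed}
Let $X$ be a UMD space and $\eta>0$. There is a joint regularizer for which $\gap(\bar x_T,\bar y_T)\le(\beta(X)+\eta)/T$ in every fixed game and for every $T$.
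\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:DA} shows that $-m_t^i$ is monotone, so in general \eqref{eq:play} is a monotone variational inequality on the player's own set. For $X=L^p(\mu)$ with $\mu$ a probability measure, it is an ordinary regularized best response. Indeed, one may take $h(x,y)=\int\varphi(x(s),y(s))\,d\mu(s)$, where $\varphi$ is given by Proposition~\ref{prop:exist} for the space $\R$. Then $-m_t^1$ acts pointwise through nondecreasing functions of one real variable, and $x_t$ minimizes $f_t$ plus the integral of their convex primitives.
\end{remark}

\begin{remark}
Theorem~\ref{thm:DA} bounds only the sum of the regrets. In a fixed game, the players may instead play the averages $\bar x_t,\bar y_t$, from which $x_t,y_t$ can be recovered; this reduction is due to \citet{CLWZ25}. The strategies played in round $t$ then have gap at most $(\beta(X)+\eta)/t$, and each individual regret is at most $(\beta(X)+\eta)(1+\log T)$.
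\end{remark}

\subsection{A Matching Lower Bound}

The constant cannot be improved, even if all past costs are made public.

\begin{theorem}[Lower Bound on the Total Regret]\label{thm:regretlower}
Consider any deterministic rules in which each player's choice depends on its own current cost and on both players' past costs. Suppose that, for some $T$ and constants $C,C'$, they guarantee $R_T\le CN+C'$ on $Z$ for all sequences of linear costs. Then $C\ge\beta_T(X)$.
\end{theorem}

\begin{corollary}
A bound $R_T\le CN+C'$ with constants independent of $T$ is achievable if and only if $X$ is a UMD space. The infimum of the achievable constants $C$ is $\beta(X)$.
\end{corollary}

\section{The Optimal Rate of Learning in Fixed Games}\label{sec:rate}

Theorem~\ref{thm:regretlower} uses costs that change over time. In a fixed game the players might do better by telling each other about their sets. In this section we allow them to do so freely.

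\subsection{Uncoupled Protocols}

\begin{definition}[Protocol]
In each round of a \emph{$T$-round protocol}, the players simultaneously send finite binary strings. Each string is an arbitrary function of the sender's set and of the earlier messages. After round $T$, player~1 outputs $\hat x\in\Xc$ and player~2 outputs $\hat y\in\Yc$, each as a function of its set and of the messages. We write
\[
\Gap_T(X):=\inf_{\text{protocols}}\ \sup_{\Xc,\Yc}\ \gap(\hat x,\hat y).
\]
\end{definition}

There is no bound on the length of the messages. The model thus includes all deterministic uncoupled dynamics in which the players see each other's strategies with finite precision, however high. Finiteness is needed, since one real number can encode an entire closed set. Joint Dual Averaging does not rely on such encodings, as it tolerates rounding:

\begin{proposition}\label{prop:round}
For every $T\ge0$ we have $\Gap_T(X)\le\beta(X)/(T+1)$.
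\end{proposition}

\begin{remark}
Private randomization does not lower the worst-case expected gap. To simulate a randomized protocol, let each player announce, for each of the finitely many transcripts retained so far, a finitely supported rational approximation to the law of its next message. If these are accurate to $\delta$ in total variation, the players end up sharing a law within $2T\delta$ of that of the transcript. Each outputs the average of its conditional mean output under this law. The gap is convex and bounded, so it exceeds the original expected gap by at most $O(T\delta)$.
\end{remark}

\subsection{A Characterization for Every Reflexive Space}

Give $K:=B_X\times B_{X^*}$ the weak topology, in which it is compact and metrizable. The payoff $u$ is separately continuous on $K$, but in general not jointly continuous. The optimal rate is determined by how badly joint continuity fails.

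A \emph{node} is a finite sequence $\sigma$ of positive integers. We write $|\sigma|$ for its length, $\sigma j$ for its $j$th child, and $\sigma\wedge\tau$ for the longest common prefix of two nodes.

\begin{definition}[Alternating Tree]
An \emph{alternating tree} of depth $n$ and levels $a\le b$ is a family $z_\sigma=(x_\sigma,y_\sigma)\in K$, indexed by the nodes with $|\sigma|\le n$, such that
\begin{enumerate}
\item[(i)] $z_{\sigma j}\to z_\sigma$ weakly as $j\to\infty$ whenever $|\sigma|<n$;
\item[(ii)] $u(z_\sigma)\ge b$ if $n-|\sigma|$ is even, and $u(z_\sigma)\le a$ if $n-|\sigma|$ is odd.
\end{enumerate}
We call these two kinds of nodes \emph{high} and \emph{low}. For $n\ge1$, let $\gamma_n(X)$ be the supremum of $b-a$ over all such trees.
\end{definition}

\begin{theorem}[Optimal Rate on Reflexive Banach Spaces]\label{thm:tree}
We have
\[
\gamma_{T+1}(X)\le\Gap_T(X)\le\gamma_{T-2}(X),
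\]
where the first inequality holds for $T\ge0$ and the second for $T\ge3$.
\end{theorem}

So if $n$ is the least depth with $\gamma_n(X)<\varepsilon$, then the least $T$ with $\Gap_T(X)<\varepsilon$ lies between $n-1$ and $n+2$. The protocol behind the upper bound may use very long messages, and we do not propose it as a practical method. When it is allowed to run for a time that depends on the game, it identifies the role of reflexivity.

\begin{corollary}\label{cor:reflexive}
A separable Banach space $X$ is reflexive if and only if, for every $\varepsilon>0$, some protocol stops after finitely many rounds with gap at most $\varepsilon$ in every fixed game on $X$.
\end{corollary}

This qualitative statement is close to results of \citet{HLM21} and \citet{AADDF23}, who relate minimax theorems and double-oracle methods to the absence of triangular submatrices.

\subsection{Explicit Rates on $L^p$ Spaces}

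Let $V$ be a nonzero separable reflexive space. The Bochner space $L^p(V):=L^p([0,1];V)$ is then separable and reflexive, with dual $L^q(V^*)$. On such spaces, alternating trees and martingale transforms measure the same thing.

\begin{proposition}\label{prop:compare}
For all $n,m\ge1$,
\[
\gamma_n(X)\le\frac{\beta_n(X)}{n}\qquad\text{and}\qquad\gamma_n\bigl(L^p(V)\bigr)\ge\frac{\beta_m(V)}{n+2m-2}.
\]
\end{proposition}

We can now state our main result.

\begin{theorem}[Optimal Rate on $L^p(V)$]\label{thm:main}
Let $X=L^p(V)$. Then
\[
\frac{\beta_T(V)}{3T}\le\Gap_T(X)\le\frac{3\beta_T(V)}{T}\quad(T\ge3),\qquad\text{and}\qquad\lim_{T\to\infty}T\cdot\Gap_T(X)=\beta(V).
\]
In particular, the rate $O(1/T)$ is achievable if and only if $V$ is a UMD space, and
\[
\Gap_T(L^p)=\frac{\max\{p,q\}-1+o(1)}{T},\qquad\Gap_T(L^2)=\frac1{T+1}.
\]
\end{theorem}

By Corollary~\ref{cor:fixed}, Joint Dual Averaging comes arbitrarily close to the optimal leading constant whenever that constant is finite. The lower bound also persists in high finite dimension, unless the messages are exponentially long.

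\begin{proposition}\label{prop:finite}
Let $T,m\ge1$ and $\eta>0$. There is $c>0$ such that, for all large $d$, every $T$-round protocol on $\ell_p^d$ with messages of at most $2^{cd}$ bits has worst-case gap at least $\beta_m(\R)/(T+2m-1)-\eta$.
\end{proposition}

\section{Examples}\label{sec:ex}

\subsection{Explicit Updates in Hilbert Space}

Let $X$ be a Hilbert space, $p=2$ and $h=N$. Then $h^\pm(x,y)=\frac14\|x\pm y\|^2$. Write $U_{t-1}=(v,v')$, $P_t=v'+v$ and $Q_t=v'-v$. One finds $m_t^1(x)=P_t-x$ and $m_t^2(y)=Q_t-y$, so the method becomes
\[
x_t=\prox_{f_t}(P_t),\qquad y_t=\prox_{g_t}(Q_t),\qquad P_{t+1}=2y_t-Q_t,\qquad Q_{t+1}=P_t-2x_t.
\]
These are two interleaved runs of Peaceman--Rachford splitting \citep{LM79}. After $T$ exchanges each player can compute $T+1$ plays, whose averages have gap at most $1/(T+1)$. By Theorem~\ref{thm:main}, no protocol has a better guarantee in infinite dimension, at any horizon.

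\subsection{Games on Compact Metric Spaces and on Density Matrices}

As in \citet{BKTB}, let $S$ be a compact metric space with a probability measure $\mu$ that gives mass at least $c_0\vartheta^Q$ to each ball of small radius $\vartheta$. Player~1 holds a convex set of distributions on $S$. Player~2 holds a convex set of reward functions, bounded by $M$ and with modulus of continuity $\chi$.

Spreading each point uniformly over its $\vartheta$-ball changes payoffs by at most $\chi(\vartheta)$. It turns every distribution into a density bounded by $\Lambda=\max\{e^2,c_0^{-1}\vartheta^{-Q}\}$. For $q=\log\Lambda$, such a density has $L^p$ norm at most $\Lambda^{1/q}=e$. Corollary~\ref{cor:fixed} gives a gap of at most
\[
\frac{eM\log\Lambda}{T}+2\chi(\vartheta).
\]
For H\"older rewards and a suitable $\vartheta$ this is $O(\log T/T)$, with no assumption on the action space of player~2. The bound $O(\sqrt{\log T/T})$ on the average regret in \citet{BKTB} is slower, but it holds against any opponent and does not require mixed strategies to be observed.

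The same argument applies when player~1 holds a convex set of $d\times d$ density matrices and player~2 a convex set of Hermitian matrices of operator norm at most $1$. The Schatten class $S^p$ has UMD constant $O(\max\{p,q\})$ \citep{Ran02}. Taking $q=\max\{2,\log d\}$ gives a gap of $O(\log d/T)$.

\subsection{Spaces on Which Regret Does Not Predict the Rate}

Let $p=2$. There is a separable super-reflexive space $V$ that is not UMD \citep{Bou83}. On $L^2(V)$ both players have strategies with sublinear adversarial regret \citep{Pis75,ST10}, and yet $T\cdot\Gap_T\to\infty$.

In the other direction, let $W$ be the $\ell_2$-sum of the spaces $\ell_1^d$, $d\ge1$. It is reflexive. It contains the experts problem with any number of experts, so its minimax adversarial regret is linear. If $z_j\to z$ weakly in $W\times W^*$, then $N(z_j)=N(z)+N(z_j-z)+o(1)$, and the same identity holds for $u$. Since $|u|\le N$, every internal node of an alternating tree has a child at which $N$ is larger by almost $b-a$. Hence $\gamma_n(W)\le1/n$ and $\Gap_T(W)\le1/(T-2)$.

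Finally, let $\xi_k\in\ell_1^{2^n}$ be the uniform distribution on the dyadic block of generation $k$ that contains a uniformly random coordinate. For each $k<n$, the vector $\sum_j(-1)^j(\xi_j-\xi_{j-1})$ has $\ell_1$ mass at least $1/2$ on the half of that block discarded at step $k+1$. So $\beta_n(W)\ge n/2$, and $\Gap_T(L^2(W))\ge1/6$ for all $T$. Every game on the reflexive space $L^2(W)$ can be learned, but there is no uniform rate.

\appendix

\section{Background From Functional Analysis}\label{app:back}

Besides the minimax theorem, Mazur's lemma and the Baire category theorem, we use the following results.

\begin{lemma}[\citealp{Phe93}]\label{lem:convex}
A real-valued convex function on a Banach space is continuous if it is locally bounded above. A continuous convex function is G\^ateaux differentiable if and only if it has a unique subgradient at each point. Its derivative is then norm-to-weak$^*$ continuous.
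\end{lemma}

\begin{lemma}[\citealp{ET76}, Theorem II.3.1]\label{lem:VI}
Let $Z$ be reflexive, let $A:Z\to Z^*$ be monotone and norm-to-weak continuous, and let $\varphi$ be proper, convex and lower semicontinuous. Suppose that $(\ip{z-z_0}{Az}+\varphi(z))/\|z\|\to\infty$ as $\|z\|\to\infty$, for some $z_0$ with $\varphi(z_0)<\infty$. Then $-Az\in\partial\varphi(z)$ for some $z$.
\end{lemma}

\begin{lemma}[\citealp{Rud81}; \citealp{Kec95}, Section 24]\label{lem:baire}
A separately continuous real function on a product of two compact metric spaces is of Baire class one. Its restriction to any nonempty closed set therefore has a point of continuity.
\end{lemma}

\begin{lemma}[\citealp{Jam64}]\label{lem:james}
If a Banach space $X$ is not reflexive, there are sequences $x_i\in B_X$ and $y_j\in B_{X^*}$ with $\ip{x_i}{y_j}=1/2$ for $j\le i$ and $\ip{x_i}{y_j}=0$ for $j>i$.
\end{lemma}

\section{Proofs of the Results in the Main Part}\label{app:proofs}

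\subsubsection*{Proof of Proposition~\ref{prop:exist}}

\begin{proof}
Write $\beta=\beta(X)$ and define
\[
h_0(z):=\inf\Bigl\{\beta\,\E N(z_n)-\sum_{k=1}^n\epsilon_k\bigl(\E u(z_k)-\E u(z_{k-1})\bigr)\Bigr\},
\]
where the infimum runs over $n\ge0$, signs, and martingales with $z_0=z$. By \eqref{eq:dual}, the sum is at most $\beta\|\xi_n\|_{L^p}\|\zeta_n\|_{L^q}\le\beta\,\E N(z_n)$. Together with the choice $n=0$, this gives $0\le h_0\le\beta N$.

Let $z=\lambda z'+(1-\lambda)z''$ with $0<\lambda<1$, and let $\epsilon=\pm1$. Take nearly optimal martingales for $z'$ and $z''$. By inserting steps with zero increment, we may assume that they have the same length and the same signs. Consider the martingale that first moves from $z$ to $z'$ or $z''$, with probabilities $\lambda$ and $1-\lambda$, and then follows the corresponding martingale. Giving the first step the sign $\epsilon$, we obtain
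\[
h_0(z)\le\lambda h_0(z')+(1-\lambda)h_0(z'')-\epsilon\bigl(\lambda u(z')+(1-\lambda)u(z'')-u(z)\bigr).
\]
So $h_0+u$ and $h_0-u$ are convex. Their average $h_0$ is convex, and it is continuous by Lemma~\ref{lem:convex}.

It remains to smooth $h_0$. Let $(e_j)_{j\ge1}$ and $(e_j^*)_{j\ge1}$ be dense in the unit balls of $Z$ and $Z^*$. For $\delta>0$ put
\[
h_1(z):=h_0(z)+\delta N(z)+\delta\sum_{j\ge1}2^{-j}\sqrt{1+\ip{z}{e_j^*}^2}.
\]
Then $h_1$ is strictly convex, $h_1\pm u$ are convex, and $\delta N\le h_1\le(\beta+2\delta)N+2\delta$. Let $v=\sum_j2^{-j}\theta_je_j$, where the $\theta_j$ are independent and uniform on $[-1,1]$, and set $h(z):=\E h_1(z+\rho v)$.

Since $\E v=0$, the difference $\E u(z+\rho v)-u(z)$ does not depend on $z$. Hence $h\pm u$ are convex. The function $h$ is strictly convex, and $h\ge\delta N$ by Jensen's inequality. For small $\rho>0$ we have $N(z+\rho v)\le(1+\delta)N(z)+\delta$ for all $z$ and all $\|v\|\le1$. For small $\delta$ this gives $h\le(\beta+\eta)N+\eta$, and in particular $h$ is continuous.

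Finally, $s\mapsto h(z+se_j)$ is the convolution of a continuous function with a uniform density, so it is differentiable. Any two subgradients of $h$ at $z$ thus agree on every $e_j$, and so they coincide. By Lemma~\ref{lem:convex}, $h$ is G\^ateaux differentiable.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:DA}}

\begin{proof}
\emph{The method is well defined.} The function $h$ is continuous and strictly convex, and $h(z)/\|z\|\to\infty$. By reflexivity, $w_t$ exists and is unique, and $Dh(w_t)=U_{t-1}$. With one variable held fixed, $\Psi_t^\pm$ equals $h/2$ plus an affine function of the other variable. So $\tilde x$ and $\tilde y$ also exist and are unique.

Let $J(x,y):=(-y,x)\in Z^*$, so that $\ip{z}{Jz}=0$. Consider
\[
Az:=D\Psi_t^+(z)-(y,0)=\tfrac12Dh(z)+\tfrac12Jz-Dh^+(w_t).
\]
This map is monotone and norm-to-weak continuous. For any fixed $z_0$, convexity of $h$ gives $\ip{z-z_0}{Az}\ge\frac12h(z)-O(1+\|z\|)$. The function $\varphi(x,y):=f_t(x)$ has a continuous affine minorant. Lemma~\ref{lem:VI} therefore yields $(x,y)$ with
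\[
D_y\Psi_t^+(x,y)=0,\qquad y-D_x\Psi_t^+(x,y)\in\partial f_t(x).
\]
The first condition says that $y=\tilde y$, and then the second says that $m_t^1(x)\in\partial f_t(x)$. Since $A(x,\tilde y)=(-m_t^1(x),0)$ for every $x$, the map $-m_t^1$ is monotone. For player~2 we use $\varphi(x,y)=g_t(y)$ and the map $D\Psi_t^-(z)+(0,x)$, which differs from $A$ by a constant.

\emph{Each player controls one divergence.} Write $m^1=m_t^1(x_t)$ and $m^2=m_t^2(y_t)$. Since $h^+-u=h^-$, the function
\[
(x,y)\mapsto\Psi_t^+(x,y)-\ip{x-x_t}{y-m^1}
\]
equals $h^-$ plus an affine function, so it is convex. Let $\tilde y$ minimize $\Psi_t^+(x_t,\cdot)$. By the definition of $m^1$, both partial derivatives of the function vanish at $(x_t,\tilde y)$. Its value there is $\Psi_t^+(x_t,\tilde y)\ge0$, so it is nonnegative everywhere. In the same way,
\[
(x,y)\mapsto\Psi_t^-(x,y)+\ip{x+m^2}{y-y_t}
\]
equals $h^+$ plus an affine function, is stationary at $(\tilde x,y_t)$, and is nonnegative. When we add the two inequalities, the terms $\pm\ip xy$ cancel, and we get
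\begin{equation}\label{eq:rt}
r_t(x,y):=\ip{x}{y_t}-\ip{x_t}{y}-\ip{x-x_t}{m^1}-\ip{m^2}{y-y_t}\le\Psi_t^+(x,y)+\Psi_t^-(x,y).
\end{equation}

\emph{The potential.} Let $\ell$ be an affine function on $Z$ with derivative $U_{t-1}$. Since $Dh(w_t)=U_{t-1}$, we have $\Psi_t^++\Psi_t^-=(h-\ell)-(h-\ell)(w_t)$. By \eqref{eq:rt},
\begin{equation}\label{eq:step}
\ell\le h\quad\Longrightarrow\quad\ell+r_t\le h.
\end{equation}
The function $r_t$ is affine, and its derivative is the increment in \eqref{eq:update}. Starting from $0\le h$, induction gives $\sum_{t\le T}r_t\le h$. By the subgradient inequalities for \eqref{eq:play}, the $t$th term of \eqref{eq:regret} is at most $r_t(x,y)$. Hence $R_T\le h$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:regretlower}}

\begin{proof}
Let $z_t=(\xi_t,\zeta_t)$, $0\le t\le T$, be a martingale for a filtration $(\mathcal F_t)$, and let $\epsilon_t$ be signs. Put $(i_t,j_t)=(t-1,t)$ if $\epsilon_t=1$, and $(i_t,j_t)=(t,t-1)$ otherwise. Use the random linear costs
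\[
f_t(x)=\ip{x}{\zeta_{i_t}},\qquad g_t(y)=-\ip{\xi_{j_t}}{y}.
\]
All costs before round $t$ are $\mathcal F_{t-1}$-measurable. So $x_t$ is $\mathcal F_{i_t}$-measurable and $y_t$ is $\mathcal F_{j_t}$-measurable. The $t$th term of $R_T(z_T)$ equals
\[
\ip{\xi_T-\xi_{j_t}}{y_t}-\ip{x_t}{\zeta_T-\zeta_{i_t}}+\ip{\xi_{j_t}}{\zeta_T}-\ip{\xi_T}{\zeta_{i_t}}.
\]
The first two terms have mean zero, whatever the players do. The last two together have mean $\E u(z_{j_t})-\E u(z_{i_t})$. Therefore
\[
\sum_{t=1}^T\epsilon_t\bigl(\E u(z_t)-\E u(z_{t-1})\bigr)=\E R_T(z_T)\le C\,\E N(z_T)+C'.
\]
Replacing $(\xi_t,\zeta_t)$ by $(\lambda^{1/p}\xi_t,\lambda^{1/q}\zeta_t)$ multiplies both $u$ and $N$ by $\lambda$. Letting $\lambda\to\infty$ removes $C'$. Now take the supremum over signs and over martingales with $\|\xi_T\|_{L^p}=\|\zeta_T\|_{L^q}=1$, and use \eqref{eq:dual}.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:round}}

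\begin{proof}
We may assume that $X$ is UMD. Take $h$ from Proposition~\ref{prop:exist}, and let $\delta>0$. The increment in \eqref{eq:update} is the sum of $(-m_t^1(x_t),-x_t)$, known to player~1, and $(y_t,-m_t^2(y_t))$, known to player~2. In round $t\le T$, each player sends the index of an approximation to its part from a fixed countable dense subset of $Z^*$. Both update $U_t$ with these approximations. Since $\|z\|=O(1+h(z))$, they can ensure that the total error $e_t\in Z^*$ satisfies $|e_t|\le\delta(1+h)$ as a function on $Z$.

For play number $t\le T+1$ they use the joint regularizer $h_t:=h+(t-1)\delta(1+h)$. The affine function $\ell_t:=\sum_{s\le t}(r_s+e_s)$ has derivative $U_t$. If $\ell_{t-1}\le h_t$, then $\ell_{t-1}+r_t\le h_t$ by \eqref{eq:step}, and so $\ell_t\le h_{t+1}$. By induction $\ell_T+r_{T+1}\le h_{T+1}$, which gives $R_{T+1}\le h+2T\delta(1+h)$. The players output the averages of their $T+1$ plays. Letting $\delta$ and $\eta$ tend to $0$ proves the claim.
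\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:tree}}

For a countable set $I$, a \emph{cylinder} in $\mathbb N^I$ is a nonempty set obtained by fixing finitely many coordinates. We say that a set $A$ is \emph{thick} in a cylinder $C$ if $A\cap C'$ is nonmeager for every cylinder $C'\subset C$. By the Baire category theorem, $\mathbb N^I$ is thick in itself.

\begin{lemma}\label{lem:thick}
If $A$ is thick in $C$ and is partitioned into countably many pieces, then some piece is thick in some cylinder contained in $C$.
\end{lemma}

\begin{proof}
Some piece $A'$ has nonmeager intersection with $C$. Let $O$ be the union of the cylinders contained in $C$ that meet $A'$ in a meager set. There are countably many cylinders, so $A'\cap O$ is meager. If the open set $O$ were dense in $C$, then $A'\cap C$ would be meager. So some cylinder in $C$ misses $O$, and $A'$ is thick in it.
\end{proof}

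\begin{proof}[Proof of the lower bound]
Fix a $T$-round protocol, an alternating tree of depth $n=T+1$ with levels $a<b$, and $\eta>0$.

\emph{Step 1: pruning.} We pass to a subtree in which
\begin{equation}\label{eq:prune}
\bigl|\ip{x_\sigma}{y_\tau}-u(z_{\sigma\wedge\tau})\bigr|\le\eta\qquad\text{for all nodes }\sigma,\tau.
\end{equation}
Let $(x'_\nu,y'_\nu)$ be the difference between $z_\nu$ and the value at the parent of $\nu$, with $(x'_\emptyset,y'_\emptyset)=z_\emptyset$. These increments tend weakly to zero along the children of any node. Enumerate the positions in the subtree so that each comes after its parent and its elder siblings. Fill each position with a child, of sufficiently large index, of the node chosen for its parent. Only finitely many nodes were chosen earlier, so we can ensure that $|\ip{x'_\nu}{y'_{\nu'}}|\le\eta/(n+1)^2$ for all distinct chosen $\nu,\nu'$. Now expand $\ip{x_\sigma}{y_\tau}-u(z_{\sigma\wedge\tau})$ in increments. The terms with $\nu=\nu'$ cancel and at most $(n+1)^2$ terms remain, which gives \eqref{eq:prune}.

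\emph{Step 2: a family of games.} Player~1 \emph{owns} the high internal nodes, and player~2 owns the low ones. A \emph{pointer map} $\pi^i$ assigns a positive integer to each node owned by player~$i$. A leaf \emph{follows} $\pi^i$ if its path takes the indicated child at every node on it that player~$i$ owns. Let $\Xc(\pi^1)$ be the closed convex hull of the $x_\sigma$ over the leaves that follow $\pi^1$. Let $\Yc(\pi^2)$ be that of the $y_\tau$ over the leaves that follow $\pi^2$.

Exactly one leaf $\sigma^*$ follows both maps. Its parent $\nu^*$ is low. A leaf $\tau$ that follows $\pi^2$ can leave the path to $\sigma^*$ only at a node of player~1, so $\tau\wedge\sigma^*$ is high. Likewise, $\sigma\wedge\nu^*$ is low for every leaf $\sigma$ that follows $\pi^1$. By \eqref{eq:prune},
\begin{equation}\label{eq:sep}
\ip{x_{\sigma^*}}{y}\ge b-\eta\quad\text{on }\Yc(\pi^2),\qquad\ip{x}{y_{\nu^*}}\le a+\eta\quad\text{on }\Xc(\pi^1).
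\end{equation}

\emph{Step 3: the protocol finds only one pointer per round.} For $t=0,\dots,T$ we construct a transcript of $t$ rounds, a node $\nu$ of length $t$, and cylinders $C^1,C^2$ of pointer maps with the following properties.
\begin{enumerate}
\item[(a)] The cylinders fix the pointers at all proper ancestors of $\nu$, and these pointers lead to $\nu$.
\item[(b)] The cylinder of the owner of $\nu$ does not fix the pointer at $\nu$.
\item[(c)] The set $A^i$ of pointer maps with which player~$i$ sends its messages in the transcript is thick in $C^i$.
\end{enumerate}
For $t=0$ take the root and the whole spaces.

Suppose $t<T$, let player~$i$ own $\nu$, and let $i'$ be the other player. Partition $A^{i'}$ according to the next message of player~$i'$. By Lemma~\ref{lem:thick}, we can fix that message and shrink $C^{i'}$ so that (c) still holds for $i'$. The new $C^{i'}$ fixes finitely many pointers, so there is a $j$ such that it does not fix the pointer at $\nu j$. By (b), we may shrink $C^i$ by imposing $\pi^i(\nu)=j$. Then apply Lemma~\ref{lem:thick} to fix the next message of player~$i$. The order of these choices is legitimate because the two messages are simultaneous. The node $\nu j$ is owned by $i'$, so (a)--(c) hold for $t+1$.

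\emph{Step 4: conclusion.} For $t=T$, the node $\nu$ is a parent of leaves and is owned by player~2. Fix any $\pi^1\in A^1\cap C^1$. Together with the transcript, it determines the output $\hat x$. By (b) and (c), for every $j$ there is $\pi^2\in A^2\cap C^2$ with $\pi^2(\nu)=j$. In the resulting game the protocol produces our transcript, and $\sigma^*=\nu j$. Since $x_{\sigma^*}\in\Xc$ and $y_{\sigma^*}\in\Yc$, \eqref{eq:sep} gives
\[
\gap(\hat x,\hat y)\ge\ip{x_{\nu j}}{\hat y}-\ip{\hat x}{y_{\nu j}}\ge b-\eta-\ip{\hat x}{y_{\nu j}}.
\]
As $j\to\infty$, the last pairing tends to $\ip{\hat x}{y_\nu}\le a+\eta$. The worst-case gap is therefore at least $b-a-2\eta$, and $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $n=T-2$, $\gamma>\gamma_n(X)$ and $0<\eta<1$. Fix a level $a$ and put $b=a+\gamma$. Let $H_k=\{z\in K:u(z)\ge b\}$ for even $k$, and $H_k=\{z\in K:u(z)\le a\}$ for odd $k$. Following Hausdorff's construction of difference chains, define
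\[
K_0:=K,\qquad K_{k+1}:=\text{the weak closure of }K_k\cap H_k.
\]
Every point of $K_k\cap H_k$ is the root of an alternating tree of depth $k$ with levels $a,b$. This is clear for $k=0$. For $k\ge1$, metrizability makes the point a weak limit of a sequence in $K_{k-1}\cap H_{k-1}$, and induction applies. Since $\gamma>\gamma_n(X)$, we conclude that $K_{n+1}=\emptyset$.

Fix countable norm-dense subsets of the two unit balls, and countable bases of their weak topologies. The players maintain common weakly closed sets $P\subset B_X$ and $Q\subset B_{X^*}$, initially the whole balls. They also maintain common finite sets $F$ and $G$, initially empty, whose points lie within distance $\eta$ of $\Xc$ and $\Yc$, respectively. These satisfy
\begin{equation}\label{eq:inv}
\max_{\xi\in F}\ip{\xi}{y}>a\quad\text{for }y\in\Yc\setminus Q,\qquad\min_{\zeta\in G}\ip{x}{\zeta}<b\quad\text{for }x\in\Xc\setminus P.
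\end{equation}
The \emph{rank} is the least $k$ such that $P\times Q$ misses $K_k$. It is initially at most $n+1$. We show that one message decreases it whenever it is positive.

Suppose the rank is $k+1$ with $k$ odd. The set $L:=(P\times Q)\cap K_k$ is compact. It misses $H_k$, because $K_k\cap H_k\subset K_{k+1}$, so $u>a$ on $L$. Player~1 covers each $(x,y)\in L$ by an open subset of $K$ as follows.
\begin{itemize}
\item If $x\notin\Xc$, it takes $O\times B_{X^*}$, where $O$ is a basic neighborhood of $x$ that misses the weakly closed set $\Xc$.
\item If $x\in\Xc$, it takes $B_X\times\{y':\ip{\xi}{y'}>a\}$, where $\xi$ is a point of the countable dense set with $\|\xi-x\|<\eta$ and $\ip{\xi}{y}>a$.
\end{itemize}
It announces a finite subcover, which takes a finite message. Both players remove the announced sets $O$ from $P$, add the announced points $\xi$ to $F$, and remove the corresponding half-spaces from $Q$. This preserves \eqref{eq:inv}, and $P\times Q$ now misses $K_k$. If $k$ is even, then $u<b$ on $L$, and player~2 acts symmetrically. After at most $n+1$ rounds the rank is $0$, so $P$ or $Q$ is empty.

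The players run this procedure in parallel for all $a\in\eta\mathbb Z\cap[-2,2]$. Now let $F$ and $G$ be the unions of the sets obtained. To make them nonempty, each player also announces in the first round one point within $\eta$ of its set. Put
\[
v_1:=\min_{y\in\Yc}\max_{\xi\in F}\ip{\xi}{y},\qquad v_2:=\max_{x\in\Xc}\min_{\zeta\in G}\ip{x}{\zeta}.
\]
By \eqref{eq:inv}, each level $a$ satisfies $v_1>a$ or $v_2<a+\gamma$. Taking the level with $v_1\le a<v_1+\eta$ gives $v_2-v_1<\gamma+\eta$.

By the minimax theorem, some rational convex combination of $F$ earns at least $v_1-\eta$ against all of $\Yc$. Player~2 knows $F$ and $\Yc$, and it sends the weights in round $n+2$. Player~1 outputs a point of $\Xc$ within $\eta$ of this combination, which earns at least $v_1-2\eta$. Symmetrically, player~2 obtains an output that concedes at most $v_2+2\eta$. The gap is at most $\gamma+5\eta$.
\end{proof}

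\subsubsection*{Proof of Corollary~\ref{cor:reflexive}}

\begin{proof}
Let $X$ be reflexive, and take $\gamma=\eta=\min\{\varepsilon,1\}/6$ in the preceding protocol. Define $K_k$ for all ordinals $k$, using intersections at limit ordinals, which count as even. If $K_{k+2}=K_k\ne\emptyset$, then both $\{u\ge b\}$ and $\{u\le a\}$ are dense in $K_k$. This contradicts Lemma~\ref{lem:baire}. So the chain decreases strictly, every two steps, until it is empty, and the rank is defined as an ordinal. By compactness of $P\times Q$, it is either $0$ or a successor. Each round decreases it as before, so it reaches $0$ after finitely many rounds. There are finitely many levels $a$, and the final gap is at most $\varepsilon$.

If $X$ is not reflexive, let $\Xc$ and $\Yc$ be the closed convex hulls of the sequences in Lemma~\ref{lem:james}. Every $\hat y\in\Yc$ has $\ip{x_i}{\hat y}\to1/2$, and every $\hat x\in\Xc$ has $\ip{\hat x}{y_j}\to0$. So every pair of strategies has gap at least $1/2$.
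\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
\emph{From trees to martingales.} Take an alternating tree of depth $n$ with levels $a,b$. By Mazur's lemma, each internal $z_\sigma$ is within $\eta$ in norm of a finite convex combination of its children. Use these weights as transition probabilities of a random path $\sigma_0,\dots,\sigma_n$ down the tree. Then $z_k:=\E[z_{\sigma_n}\mid\sigma_k]$ is a $K$-valued martingale, and $\|z_k-z_{\sigma_k}\|\le n\eta$. Since $u$ is $1$-Lipschitz on $K$, \eqref{eq:dual} gives
\[
\beta_n(X)\ge\sum_{k=1}^n(-1)^{n-k}\bigl(\E u(z_k)-\E u(z_{k-1})\bigr)\ge n(b-a-2n\eta).
\]
Letting $\eta\to0$ proves the first inequality.

\emph{From martingales to trees.} Let $0<B<\beta_m(V)$, and choose a $V\times V^*$-valued martingale $(\xi_k,\zeta_k)$ and signs for which the sum in \eqref{eq:dual} equals $B$. Insert zero increments to make the signs alternate, and replace $\zeta$ by $-\zeta$ if necessary. We obtain a martingale of length $m'=2m-1$ with
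\[
\sum_{j=1}^{m'}(-1)^j\Delta_j=B,\qquad\Delta_j:=\E\ip{\xi_j}{\zeta_j}-\E\ip{\xi_{j-1}}{\zeta_{j-1}}.
\]
Extend it to all integer times by keeping it constant before time $0$ and after time $m'$.

We first equalize the increments by a random time shift. Let $s$ be independent of the martingale and uniform on $\{1-m',\dots,n-1\}$, a set with $n+2m-2$ elements. Reveal $s$ at time $0$, and put
\[
(\xi'_k,\zeta'_k):=\bigl(\xi_{k-s},\,(-1)^{n+s}\zeta_{k-s}\bigr),\qquad c_k:=\E\ip{\xi'_k}{\zeta'_k},\qquad0\le k\le n.
\]
This is a martingale with $\|\xi'_k\|_{L^p}\le1$ and $\|\zeta'_k\|_{L^q}\le1$. For each $1\le k\le n$, the index $k-s$ takes every value in $\{1,\dots,m'\}$. Hence
\[
c_k-c_{k-1}=\frac1{n+2m-2}\sum_s(-1)^{n+s}\Delta_{k-s}=\frac{(-1)^{n-k}B}{n+2m-2}.
\]
So $c_k$ alternates between two values that differ by $B/(n+2m-2)$, and $c_n$ is the larger one.

By simulating the atoms of the filtration one step at a time, we can write $(\xi'_k,\zeta'_k)=\Phi_k(\omega_0,\dots,\omega_k)$, where the $\omega_k$ are independent and uniform on $[0,1]$ and $\int\Phi_k\,d\omega_k=\Phi_{k-1}$. Now take one independent uniform variable $\omega_\sigma$ for each node. Their joint probability space $\Omega$ is isomorphic to $[0,1]$. For a node $\sigma$ of length $k$, with prefixes $\sigma_0=\emptyset,\sigma_1,\dots,\sigma_k=\sigma$, put
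\[
z_\sigma:=\Phi_k(\omega_{\sigma_0},\dots,\omega_{\sigma_k})\in L^p(\Omega;V)\times L^q(\Omega;V^*).
\]
These points lie in $K$. Conditioning on the variables along the common prefix shows that
\begin{equation}\label{eq:exact}
\ip{x_\sigma}{y_\tau}=c_{|\sigma\wedge\tau|}.
\end{equation}
In particular, $u(z_\sigma)=c_{|\sigma|}$. The increment $z_{\sigma j}-z_\sigma$ pairs to zero with every test function that does not depend on $\omega_{\sigma j}$. Test functions of finitely many variables are dense in the dual space, so $z_{\sigma j}\to z_\sigma$ weakly. Thus $(z_\sigma)$ is an alternating tree with $b-a=B/(n+2m-2)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Recall that $\beta_n(X)=\beta_n(V)$. By Theorem~\ref{thm:tree} and Proposition~\ref{prop:compare}, for all $m\ge1$,
\[
\frac{\beta_m(V)}{T+2m-1}\le\Gap_T(X)\le\frac{\beta_{T-2}(V)}{T-2},
\]
where the right inequality requires $T\ge3$. Taking $m=T$ gives the two-sided bound. Letting $T\to\infty$ and then $m\to\infty$ gives the limit, and the formula for $L^p$ follows from Burkholder's value of $\beta(\R)$. For $p=2$ and $V=\R$ we have $\beta_1=\beta=1$. The left inequality with $m=1$ then matches Proposition~\ref{prop:round}.
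\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Take the tree just constructed for $V=\R$ and $n=T+1$, with $B$ close to $\beta_m(\R)$. Its elements are functions bounded by a common constant. Keep the first $M=\lfloor2^{c'd}\rfloor$ children of each node, and evaluate the functions at $d$ independent random points of $\Omega$. We use the normalized counting measure on these points, which gives a space isometric to $\ell_p^d$.

Fix a small $\delta>0$. If $c'$ is small and $d$ is large, then Hoeffding's inequality and a union bound over pairs of nodes yield a sample on which all of $\|x_\sigma\|_p^p$, $\|y_\sigma\|_q^q$ and $\ip{x_\sigma}{y_\tau}$ change by at most $\delta$. After dividing by $1+\delta$, the vectors lie in the unit balls, and \eqref{eq:exact} holds up to $O(\delta)$. We use the games of Step~2 in the proof of Theorem~\ref{thm:tree}, with pointers in $\{1,\dots,M\}$, and we replace category by entropy in Steps~3 and~4.

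Say that a set $A$ of pointer maps has \emph{deficiency} $\kappa$ if it contains a fraction $2^{-\kappa}$ of all pointer maps. Call a node \emph{free} if its pointer has entropy at least $\log_2M-1$ under the uniform distribution on $A$. By subadditivity of entropy, at most $\kappa$ nodes are not free. If, at a free node, a set of at most $\sqrt M$ values has probability $\rho$, then
\[
\log_2M-1\le1+\log_2M-\tfrac\rho2\log_2M.
\]
So $\rho\le1/2$ for large $M$, and some value outside that set has probability at least $1/(2M)$.

We maintain sets $A^1,A^2$ of pointer maps that produce a fixed transcript and lead to a node $\nu$ that is free for its owner. Initially these are the full sets and $\nu$ is the root. In each round we do the following.
\begin{enumerate}
\item Fix the most frequent next message of the player who does not own $\nu$.
\item Fix a value $j$ of the pointer at $\nu$ that has probability at least $1/(2M)$ and for which $\nu j$ is free.
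\item Fix the most frequent next message of the owner, and move to $\nu j$.
\end{enumerate}
Each deficiency stays below $T(2^{cd}+1+\log_2(2M))$. For $c=c'/4$ and large $d$ this is at most $\sqrt M$, so the second step is always possible.

After $T$ rounds, fix $\pi^1\in A^1$ and write the output $\hat x$ as a convex combination of the $x_\sigma$ over the leaves that follow $\pi^1$. At most $1/\delta\le\sqrt M$ leaves have weight more than $\delta$. Since $\nu$ is free, there is $\pi^2\in A^2$ for which $\sigma^*=\nu\pi^2(\nu)$ has weight at most $\delta$. Every other leaf $\sigma$ that follows $\pi^1$ has $\sigma\wedge\sigma^*$ low, so $\ip{\hat x}{y_{\sigma^*}}\le a+O(\delta)$. As in \eqref{eq:sep}, we also have $\ip{x_{\sigma^*}}{\hat y}\ge b-O(\delta)$. The gap is thus at least $B/(T+2m-1)-O(\delta)$.
\end{proof}

\end{document}
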